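# A Short Proof of the Achievable Tradeoff for Distributed Linearly Separable Computation under Cyclic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master wants $K_{\rm c}$ linear combinations of $K$ messages from any $N_{\rm r}$ of $N$ workers. The datasets are assigned cyclically, $N$ divides $K$, and the demanded coefficients are uniformly random over a large finite field. For $N\le 60$, Huang, Wan, Sun, Ji, Qiu and Caire obtained a communication cost that is optimal for this assignment when $K=N$, and within a factor of $2$ otherwise. Their argument uses interference alignment and, outside special cases, checks decodability by computer. We prove the same cost for every $N$, using only linear algebra and the Schwartz–Zippel lemma. The proof starts from a zero-forcing code and repeatedly replaces the workers' answers by the cumulative sums of a parity check. Each such step makes the master wait for one more worker and frees every worker from $K/N$ datasets, without lengthening the answers.

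## I. Introduction

In a distributed computation, giving each dataset to several workers protects the master against stragglers and can reduce the amount it must download. The distributed linearly separable computation problem [2] measures this effect when the master wants $K_{\rm c}$ linear combinations of $K$ messages, each computed from one dataset. Every one of $N$ workers holds $\frac KN(N-N_{\rm r}+m)$ datasets, and any $N_{\rm r}$ answers must suffice. We study the cyclic assignment, with $N\mid K$ and a random demand over a large field.

The closest earlier results are as follows.

- **$K_{\rm c}=1$.** This is gradient coding. Tandon et al. [4] treated $m=1$, Halbawi et al. [6] gave a Reed–Solomon construction, and Ye and Abbe [5] treated general $m$.
- **$K_{\rm c}>1$, random demands.** Wan, Sun, Ji and Caire settled $m=1$ under the cyclic assignment [2]. In [3] they proved a converse for all $m$ and gave a scheme for a restricted range of parameters, checked numerically for $N\le40$. Huang et al. [1] covered all parameters with $N\le60$. They prove decodability in special cases, check the other cases numerically, and conjecture it for larger $N$.
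- **$K_{\rm c}>1$, prescribed demands.** Xu and Ge [7] use cyclic parity-check structures for MDS demands with $K=N$ and no stragglers. Their computing rate meets the cut-set bound when the assignment is dense or the bound is an integer, and equals its integer part otherwise. Mathew and Krishnan [8] allow stragglers and any full-rank demand. In our notation, their cost is $N_{\rm r}K_{\rm c}/m$ when $K_{\rm c}\mid m$.

We know of no earlier proof of the whole main theorem of [1] that avoids numerical verification.

### A. Main Contributions

We give a self-contained proof of [1, Theorem 3] and remove its hypothesis $N\le60$.

The construction in [1] aligns the interference of all workers at once. Its coding vectors come from nested null-space computations, which makes their independence hard to establish. We instead use an induction on the number of responding workers (Lemma 3). At each step the unknown is a single parity check, which ranges over a vector space. The decoding matrix is linear in this unknown, and it is block diagonal when the check is supported on the responding workers. No alignment equations and no computer checks are needed.

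To our knowledge this induction is new. It is a discrete analogue of the classical fact that integration raises the order of a Chebyshev system by one [11]. The remaining ingredients have earlier sources, and we prove each of them in full.

- The starting code and its proof (Lemma 2) follow the treatment of $K_{\rm c}=\frac KN(N_{\rm r}-m+1)$ in [1].
- Lemma 1 is essentially the decodability result of [2]. Our proof uses the polynomials of Reed–Solomon gradient codes [5], [6].
- Padding the demand, and splitting a large demand into smaller ones, are adapted from [2], [3].
- Treating one determinant per responding set is the standard argument of algebraic network coding [10].

Our construction differs from that of [1]. We prove that the conjectured cost is achievable, and make no claim about the particular random scheme of [1].

### B. Paper Organization

Section II gives the model and the known bounds. Section III states the result, and Section IV proves it. Section V concludes. The Appendices prove Corollary 1 and Lemma 1.

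### C. Notation Convention

We write $[n]=\{1,\dots,n\}$ and $(x:y]=\{x+1,\dots,y\}$. Vertical stacking is written $[\mathbf A;\mathbf B]$, and $\otimes$ is the Kronecker product. Indices of workers and of groups (defined below) are read modulo $N$.

## II. System Model

We use the model of [1]. Let $a:=K/N$ be an integer, and let $1\le m\le N_{\rm r}\le N$ and $K_{\rm c}\in[K]$. Put $u:=\lceil K_{\rm c}/a\rceil$.

Dataset $D_i$ yields a message $W_i$, a row of $L$ symbols of $\mathbb F_q$. All symbols are independent and uniform, and $L$ permits any required subdivision. The master wants $\mathbf F\mathbf W$, where $\mathbf W=[W_1;\dots;W_K]$. The demand matrix $\mathbf F$ is uniform on $\mathbb F_q^{K_{\rm c}\times K}$ and is known to everyone.

*Data assignment phase.* For $k\in[N]$, *group $k$* consists of the $a$ indices $k,k+N,\dots,k+(a-1)N$. We use the same term for the corresponding datasets, messages and columns. Under the cyclic assignment, worker $n$ holds the $N-N_{\rm r}+m$ consecutive groups starting at $n$. It therefore misses exactly the groups
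$$n-1,\ n-2,\ \dots,\ n-(N_{\rm r}-m).\tag{1}$$

*Computing phase.* Worker $n$ sends an answer $X_n$ of $T_n$ symbols, computed from $\mathbf F$ and the messages it holds.

*Decoding phase.* For each set $\mathcal A$ of $N_{\rm r}$ workers, the master estimates $\mathbf F\mathbf W$ from $\mathbf F$ and the answers $X_{\mathcal A}$ of these workers. Let $\varepsilon$ be the largest error probability over all $\mathcal A$.

*Objective.* The communication cost is $R=\max_{\mathcal A}\sum_{n\in\mathcal A}T_n/L$. It is *achievable* if $\varepsilon\to0$ as $q\to\infty$. The optimal cost is $R^\star_{\rm cyc}$ under the cyclic assignment, and $R^\star$ over all assignments of the same size.

The following converse is used only in Corollary 1.

**Theorem 1** ([3, Theorem 1]). *If $K_{\rm c}\le a(N_{\rm r}-m+1)$, then $R^\star_{\rm cyc}\ge \dfrac{N_{\rm r}K_{\rm c}}{m+u-1}$. Otherwise $R^\star_{\rm cyc}\ge R^\star\ge K_{\rm c}$.*

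## III. Main Results

The next theorem is [1, Theorem 3] without the restriction $N\le60$.

**Theorem 2.** *In the model of Section II, for every $N$, the following cost is achievable under the cyclic assignment:*

- *for $K_{\rm c}\in[a]$,*
$$R_{\rm ach}=\frac{N_{\rm r}K_{\rm c}}{m};\tag{2a}$$
- *for $K_{\rm c}\in(a:a(N_{\rm r}-m+1)]$,*
$$R_{\rm ach}=\frac{N_{\rm r}Ku}{N(m+u-1)};\tag{2b}$$
- *for $K_{\rm c}\in(a(N_{\rm r}-m+1):K]$,*
$$R_{\rm ach}=K_{\rm c}.\tag{2c}$$

*More precisely, put $q_0:=2^NNK$. For every prime power $q>q_0$, a linear scheme attains this cost with $\varepsilon\le Kq_0/q$.*

The optimality statements of [1] then also hold for every $N$; see Appendix A.

**Corollary 1.** *In the same model, $R_{\rm ach}\le2R^\star_{\rm cyc}$. If $K_{\rm c}\le a$ or $a\mid K_{\rm c}$, and in particular if $K=N$, then $R_{\rm ach}=R^\star_{\rm cyc}$. If $K_{\rm c}>a(N_{\rm r}-m+1)$, then $R_{\rm ach}=R^\star_{\rm cyc}=R^\star$.*

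## IV. Proof of Theorem 2: A Computing Scheme from Cumulative Sums

Assume $q>q_0$ throughout. We use the Schwartz–Zippel lemma [9]: a nonzero polynomial over $\mathbb F_q$ of total degree at most $\delta$ vanishes at a uniformly random point with probability at most $\delta/q$. A union bound gives the following form.

> **(SZ)** Nonzero polynomials in the coordinates of an $\mathbb F_q$-vector space are simultaneously nonzero at some point, provided their degrees sum to less than $q$.

The scheme needs only one property of the demand matrix.

**Definition 1.** Let $v\in[N]$. A $bv\times K$ matrix $\mathbf F$ is *$v$-regular* if there are $b\times bv$ matrices $\mathbf G_1,\dots,\mathbf G_N$ such that:

- **(c1)** the columns of $\mathbf G_n\mathbf F$ in the $v-1$ groups $n-1,\dots,n-(v-1)$ are zero;
- **(c2)** the matrices $\mathbf G_n$ of any $v$ distinct workers stack to an invertible matrix.

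**Lemma 1.** *For $v\in[N]$, a uniformly random $av\times K$ matrix is $v$-regular with probability at least $1-q_0/q$.*

The proof is in Appendix B.

**Proposition 1.** *Let $v\in[N_{\rm r}-m+1]$, and let $\mathbf F$ be a $v$-regular matrix with $c\le K$ rows. Under the cyclic assignment, there is a linear scheme of cost $N_{\rm r}c/(m+v-1)$ that recovers $\mathbf F\mathbf W$ from any $N_{\rm r}$ workers, for every value of $\mathbf W$.*

We first deduce the three cases of Theorem 2, and then prove the proposition.

### A. $K_{\rm c}\in[a]$

Every matrix is $1$-regular, with $\mathbf G_n=\mathbf I$. Proposition 1 with $v=1$ and $c=K_{\rm c}$ gives (2a), with $\varepsilon=0$.

### B. $K_{\rm c}\in(a(N_{\rm r}-m+1):K]$

Put $v=N_{\rm r}-m+1$ and $c=av<K_{\rm c}$. For $j\in[K_{\rm c}]$, let $\mathbf F_j$ consist of rows $j,\dots,j+c-1$ of $\mathbf F$, taken modulo $K_{\rm c}$. By Lemma 1, all the $\mathbf F_j$ are $v$-regular except with probability at most $Kq_0/q$.

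Cut $\mathbf W$ into $c$ blocks of $L/c$ columns, and take these blocks as the coefficients of a polynomial $\mathbf W(x)$ of degree less than $c$. Row $i$ of $\mathbf W(x)$ depends only on $W_i$. Choose distinct $\beta_1,\dots,\beta_{K_{\rm c}}\in\mathbb F_q$, and for each $j$ use Proposition 1 to deliver $\mathbf F_j\mathbf W(\beta_j)$.

Since $m+v-1=N_{\rm r}$, each delivery downloads $c\cdot L/c=L$ symbols, so the total cost is $K_{\rm c}$. Each row $\mathbf f$ of $\mathbf F$ occurs in $c$ of the $\mathbf F_j$. The master thus knows $\mathbf f\mathbf W(x)$ at $c$ points and obtains $\mathbf f\mathbf W$ by interpolation. This gives (2c).

### C. $K_{\rm c}\in(a:a(N_{\rm r}-m+1)]$

Here $u\le N_{\rm r}-m+1$. Whenever possible, append $au-K_{\rm c}$ rows to $\mathbf F$, chosen by a fixed rule, so that the result is $u$-regular. By Lemma 1, even uniformly random rows succeed with probability at least $1-q_0/q$. Proposition 1 with $v=u$ and $c=au$ gives (2b).

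### D. Proof of Proposition 1

The inductive step can already be seen with three workers.

**Example 1** ($K=N=3$, $N_{\rm r}=2$, $K_{\rm c}=m=1$). Let $q$ be odd, and let the demand be $Y=W_1+W_2+W_3$. If every worker held all the data, each could send $X_n=Y$, and one answer would suffice. These answers satisfy the parity check $X_1+X_2-2X_3=0$.

We look for new answers whose successive differences are the three terms of this check:
$$X_2'-X_1'=Y,\qquad X_3'-X_2'=Y,\qquad X_1'-X_3'=-2Y.$$
The equations are consistent because the right-hand sides add to zero. They leave one free constant for each message, which we use to remove $W_k$ from $X'_{k+1}$. The result is
$$X_1'=-W_1-2W_2,\qquad X_2'=-W_2+W_3,\qquad X_3'=2W_3+W_1.$$
Each worker now uses one dataset fewer, and any two answers give $Y$. Up to scaling, this is the introductory example of [4]. $\square$

For the general case, write $c=bv$ and $d:=m+v-1$, so that $v\le d\le N_{\rm r}$. Cut each message into $d$ sub-messages of length $L/d$. This splits $\mathbf W$ into column blocks $\mathbf W^{(1)},\dots,\mathbf W^{(d)}$, and the master wants
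$$\mathbf Y:=[\mathbf F\mathbf W^{(1)};\dots;\mathbf F\mathbf W^{(d)}].$$
Let $\mathbf U_k$ be the stack of the $ad$ sub-messages of group $k$. All answers will have the form
$$X_n=\sum_{k\in[N]}\mathbf C_{n,k}\mathbf U_k,\qquad \mathbf C_{n,k}\in\mathbb F_q^{c\times ad},\tag{3}$$
so each has $cL/d$ symbols. We regard $X_{\mathcal A}$ as the stack of the $X_n$ with $n\in\mathcal A$. It *determines* a quantity $Z$ if there is a fixed matrix $\mathbf E$ with $Z=\mathbf EX_{\mathcal A}$ for all values of the messages.

**Definition 2.** The answers (3) form a *$(t,\ell)$-code* if:

- **(E)** $\mathbf C_{n,k}=\mathbf 0$ for $n=k+1,\dots,k+\ell$; that is, worker $n$ does not use groups $n-1,\dots,n-\ell$;
- **(D)** the answers of any $t$ workers determine $\mathbf Y$ and all of $X_1,\dots,X_N$.

By (1), it suffices to construct an $(N_{\rm r},N_{\rm r}-m)$-code. Condition (D) also asks for the stragglers' answers, and this supplies the parity checks used in the induction.

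**Lemma 2** (Starting code). *A $(d,v-1)$-code exists.*

*Proof.* For $v\times d$ matrices $\mathbf H_n$ to be chosen, let
$$X_n=(\mathbf H_n\otimes\mathbf G_n)\mathbf Y.$$
Thus $X_n$ consists of $v$ linear combinations of $\mathbf G_n\mathbf F\mathbf W^{(1)},\dots,\mathbf G_n\mathbf F\mathbf W^{(d)}$. It has $bv=c$ rows, and (c1) gives (E).

Fix $d$ workers $n_1,\dots,n_d$. Their matrices $\mathbf H_{n_i}\otimes\mathbf G_{n_i}$ stack to a $cd\times cd$ matrix. Its determinant is a polynomial of degree at most $cd\le KN$ in the entries of the $\mathbf H_n$.

To see that this polynomial is nonzero, let the rows of $\mathbf H_{n_i}$ be the unit vectors with indices $i,\dots,i+v-1$ modulo $d$. Each index in $[d]$ is then selected by exactly $v$ distinct workers. After a row permutation the stacked matrix is block diagonal, and its $d$ blocks are invertible by (c2).

There are at most $2^N$ sets of workers, so by (SZ) one choice of the $\mathbf H_n$ works for all of them. Any $d$ answers then determine $\mathbf Y$, and hence every $X_n$. $\blacksquare$

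**Lemma 3** (Cumulative sums). *Let $0\le\ell<t<N$. If a $(t,\ell)$-code exists, then a $(t+1,\ell+1)$-code exists.*

*Proof.* Let $\mathcal P$ be the vector space of *parity checks* of the given code. These are the tuples $\mathbf P=(\mathbf P_1,\dots,\mathbf P_N)$ of $c\times c$ matrices with $\sum_n\mathbf P_nX_n=\mathbf 0$ identically, or equivalently
$$\sum_{n\in[N]}\mathbf P_n\mathbf C_{n,k}=\mathbf 0\quad\text{for every }k.\tag{4}$$

*Encoding.* For $\mathbf P\in\mathcal P$, define new answers $X'_n=\sum_k\mathbf C'_{n,k}\mathbf U_k$ by
$$\mathbf C'_{k+i,\,k}:=\sum_{j=1}^{i-1}\mathbf P_{k+j}\mathbf C_{k+j,\,k},\qquad i\in[N].\tag{5}$$
For $i\le\ell+1$, every term of this sum vanishes by (E). So the new answers satisfy (E) with $\ell+1$ in place of $\ell$.

Moreover, $\mathbf C'_{n+1,k}-\mathbf C'_{n,k}=\mathbf P_n\mathbf C_{n,k}$ for all $n$ and $k$. This is immediate from (5) when $n\ne k$, and follows from (4) and (5) when $n=k$. Hence
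$$X'_{n+1}-X'_n=\mathbf P_nX_n\quad\text{for every }n.\tag{6}$$

*Decoding.* Fix $\mathcal A=\{n_1<\dots<n_{t+1}\}\subseteq[N]$, and put $\mathcal B=\{n_1,\dots,n_t\}$. By (D), we can fix matrices $\mathbf E_n$ with $X_n=\mathbf E_nX_{\mathcal B}$. For $i\in[t]$, we take $\mathbf E_{n_i}$ to be the matrix that selects the $i$th block. Summing (6) between consecutive members of $\mathcal A$ gives
$$X'_{n_{i+1}}-X'_{n_i}=\Bigg(\sum_{n=n_i}^{n_{i+1}-1}\mathbf P_n\mathbf E_n\Bigg)X_{\mathcal B},\qquad i\in[t].\tag{7}$$
Stack the $t$ matrices in parentheses into a $ct\times ct$ matrix $\mathbf S_{\mathcal A}(\mathbf P)$.

Suppose this matrix is invertible. Then $X'_{\mathcal A}$ determines $X_{\mathcal B}$, and so, by (D), it determines $\mathbf Y$ and every $X_n$. Starting from $X'_{n_1}$ and using (6), it then determines every $X'_n$. It therefore remains to make all the matrices $\mathbf S_{\mathcal A}(\mathbf P)$ invertible.

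*Choice of the check.* The entries of $\mathbf S_{\mathcal A}(\mathbf P)$ are linear in $\mathbf P$, so $\det\mathbf S_{\mathcal A}$ is a polynomial on $\mathcal P$ of degree at most $ct\le KN$. Let $\mathcal P_{\mathcal A}$ be the subspace of checks with $\mathbf P_n=\mathbf 0$ for all $n\notin\mathcal A$. On this subspace only the first term of each sum in (7) survives, so
$$\mathbf S_{\mathcal A}(\mathbf P)=\operatorname{diag}(\mathbf P_{n_1},\dots,\mathbf P_{n_t}).$$
For each $i\in[t]$, condition (D) expresses $X_{n_i}$ through the other $t$ answers in $\mathcal A$. This relation is a check in $\mathcal P_{\mathcal A}$ with $\mathbf P_{n_i}=\mathbf I$. Hence each $\det\mathbf P_{n_i}$ is a nonzero polynomial on $\mathcal P_{\mathcal A}$, and by (SZ) some check in $\mathcal P_{\mathcal A}$ makes all $t$ of them nonzero.

Thus $\det\mathbf S_{\mathcal A}$ is a nonzero polynomial on $\mathcal P$. There are at most $2^N$ sets $\mathcal A$, so (SZ) gives a single $\mathbf P\in\mathcal P$ that works for all of them. $\blacksquare$

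Start from Lemma 2 and apply Lemma 3 exactly $N_{\rm r}-d$ times:
$$(d,\,d-m)\ \to\ (d+1,\,d+1-m)\ \to\ \cdots\ \to\ (N_{\rm r},\,N_{\rm r}-m).$$
Here $d-m=v-1$, and every application has $\ell=t-m<t<N_{\rm r}\le N$. Each answer still has $cL/d$ symbols, so the cost is $N_{\rm r}c/(m+v-1)$. This proves Proposition 1, and with it Theorem 2. $\blacksquare$

## V. Conclusion

For $N\mid K$ and random demands over a large field, the communication cost of [1] is achievable under the cyclic assignment for any number of workers. A zero-forcing code handles the case $N_{\rm r}=m+u-1$, and cumulative sums carry it to every larger $N_{\rm r}$. Our bound on the field size is exponential in $N$, and we have not tried to reduce it. The gap to the converse in the middle regime, when $K/N$ does not divide $K_{\rm c}$, is the same as in [1].

## Appendix A: Proof of Corollary 1

The costs (2a) and (2c) equal the lower bounds of Theorem 1. In the middle regime, (2b) is $au/K_{\rm c}$ times the lower bound. This ratio equals $1$ if $a\mid K_{\rm c}$. In general it is less than $u/(u-1)\le2$, since $u\ge2$ and $K_{\rm c}>a(u-1)$. $\blacksquare$

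## Appendix B: Proof of Lemma 1

Every matrix is $1$-regular, so let $v\ge2$. Let $\overline{\mathbf F}_n$ be the $av\times a(v-1)$ submatrix of $\mathbf F$ formed by the columns in groups $n-1,\dots,n-(v-1)$. For a set $\mathcal B$ of $v$ workers, consider the homogeneous system
$$\mathbf y=\overline{\mathbf F}_n\mathbf z_n\qquad(n\in\mathcal B)\tag{8}$$
in the unknown vectors $\mathbf y$ and $\mathbf z_n$. It has $av^2$ equations and $av+av(v-1)=av^2$ scalar unknowns. Its determinant $\Delta_{\mathcal B}$ is a polynomial of degree at most $av^2\le KN$ in the entries of $\mathbf F$.

*If every $\Delta_{\mathcal B}(\mathbf F)$ is nonzero, then $\mathbf F$ is $v$-regular.* A nonzero null vector of $\overline{\mathbf F}_n$ would give a nonzero solution of (8) for any $\mathcal B\ni n$. So $\overline{\mathbf F}_n$ has independent columns, and its column space is the kernel of some $a\times av$ matrix $\mathbf G_n$. This gives (c1). If $\mathbf G_n\mathbf y=\mathbf 0$ for all $n\in\mathcal B$, then $\mathbf y$ extends to a solution of (8), so $\mathbf y=\mathbf 0$. This gives (c2).

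*Each $\Delta_{\mathcal B}$ is a nonzero polynomial.* First let $a=1$. Choose distinct $\alpha_1,\dots,\alpha_N\in\mathbb F_q$, indexed modulo $N$. Identify $\mathbb F_q^v$ with the polynomials of degree less than $v$, and take column $k$ of $\mathbf F$ to be
$$p_k(x)=\prod_{i=1}^{v-1}(x-\alpha_{k+i}).$$
The columns $p_{n-1},\dots,p_{n-v+1}$ of $\overline{\mathbf F}_n$ all vanish at $\alpha_n$. In a solution of (8), the polynomial $\mathbf y$ therefore has $v$ distinct roots, so $\mathbf y=\mathbf 0$.

These columns are also independent. Indeed, the matrix $\big(p_{n-i}(\alpha_{n-j})\big)_{i,j\in[v-1]}$ has zero entries for $j<i$, and its diagonal entries are nonzero because $v-1<N$. Hence every $\mathbf z_n=\mathbf 0$, and $\Delta_{\mathcal B}(\mathbf F)\neq0$.

For general $a$, take the block diagonal matrix with $a$ copies of this $v\times N$ matrix. System (8) then splits into $a$ copies of the system just solved.

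By the Schwartz–Zippel lemma and a union bound over at most $2^N$ sets $\mathcal B$, the probability that some $\Delta_{\mathcal B}(\mathbf F)$ vanishes is at most $2^NKN/q=q_0/q$. $\blacksquare$
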